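# Asymptotic Normality in Zero-Inefficiency Stochastic Frontier Models with Varying Mixing Proportion: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Tran and Tsionas (2016) that their one-pass backfitting estimator of the frontier parameters is $\sqrt n$-asymptotically normal. One deterministic inequality and second-moment calculations replace uniform convergence theory, and no separate consistency proof is needed. We keep their conditions on the mixing proportion, the information matrix and the kernel, and we maximize over compact parameter sets. We assume that the covariate has a continuous positive density on a compact interval, and that the conditional law of the regressors is continuous in the covariate with bounded sixth moments. The bandwidth must satisfy $nh^4\to0$ and $nh^2\to\infty$. This is weaker than the condition used in the original proof, and we show that the still weaker condition printed in the original theorem is insufficient. Given a $\sqrt n$-consistent estimate of the frontier parameters, the same inequality yields their limit law for the mixing proportion at interior points.

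**Keywords:** Zero-inefficiency, Backfitting, Local likelihood, Deterministic expansion, Undersmoothing.

## 1. Introduction

The stochastic frontier model of Kumbhakar, Parmeter and Tsionas (2013) and Rho and Schmidt (2015) allows a firm to be fully efficient with positive probability. Tran and Tsionas (2016, TT hereafter) let this probability be an unknown function $\pi(z)$. They estimate it by local likelihood and insert the estimate in the global likelihood. Their main theorem states that the resulting estimator of the frontier parameters is asymptotically normal at rate $\sqrt n$.

TT outline a proof modelled on Huang and Yao (2012); closely related theorems appear in Li and Liang (2008) and Xiang and Yao (2017). The outline linearizes the local estimator uniformly in $z$ by means of Lemma A.1 of Fan and Huang (2005), a uniform convergence theorem going back to Mack and Silverman (1982). It also invokes the quadratic approximation lemma of Fan and Gijbels (1996), which concerns concave criteria. The mixture log-likelihood is not concave, so completing that route requires a uniform consistency argument as well.

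In this paper we dispense with all three ingredients. On a compact parameter set, the error of linearization is at most a constant times $\Delta^2$ *for every sample*, where $\Delta$ is controlled by finitely many centered averages. For small $\Delta$ this is Taylor's formula, and for large $\Delta$ it is trivial. Bad samples therefore never have to be excluded, and it suffices to compute variances at one $z$ at a time. The same inequality handles all three steps of the estimator.

The inequality combines the compactness argument of Wald (1949) with the expansion of Cramér (1946). Its closest predecessor known to us is Kuchibhotla (2018, Theorem 2.2), a deterministic expansion of a local root when the score is small. The projection of the double sum, which TT also use, is that of Hoeffding (1948) and Powell, Stock and Stoker (1989). The bias behind our counterexample is the leave-in bias of Cattaneo and Jansson (2018); see also Choi and Yang (2019).

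TT's theorem cannot be proved exactly as printed, and our statement differs from it in three ways.

- **Parameter sets.** We maximize over compact sets, since unrestricted maximizers need not exist.
- **Design.** We require a covariate with a continuous positive density on an interval, and regressors with a continuous conditional law and bounded conditional sixth moments. TT assume a smooth joint density and list no moments of the regressors, although their argument needs some.
- **Bandwidth.** TT print $nh^2\log(1/h)\to\infty$, but their proof uses $nh^2/\log(1/h)\to\infty$. We need only $nh^2\to\infty$, and we give a counterexample under the printed condition.

Sections 2 and 3 describe the model and the estimator. Section 4 states the results and Section 5 concludes. Appendix A proves the theorems. Appendix B contains the counterexample, which the proofs do not use.

## 2. The Model

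Given $x\in\mathbb R^d$ and a scalar $z$, output is

$$y=\begin{cases}x'\beta+v&\text{with probability }\pi(z),\\ x'\beta+v-u&\text{with probability }1-\pi(z),\end{cases}$$

where $v\sim N(0,\sigma_v^2)$, $u\sim|N(0,\sigma_u^2)|$ and the regime are conditionally independent, and $\sigma_u,\sigma_v>0$. A cost frontier is obtained by changing signs.

Let $\sigma^2=\sigma_u^2+\sigma_v^2$ and $\lambda=\sigma_u/\sigma_v$. We write $\theta$ for the true value of $(\beta',\lambda,\sigma^2)'$ and $\vartheta$ for a generic value. With $\gamma=(p,\vartheta')'$ and $\varepsilon=y-x'\beta$, the log-density is

$$\ell(\gamma,x,y)=\log\Big[\frac p{\sigma_v}\phi\Big(\frac\varepsilon{\sigma_v}\Big)+(1-p)\frac2\sigma\phi\Big(\frac\varepsilon\sigma\Big)\Phi\Big(-\frac{\lambda\varepsilon}\sigma\Big)\Big].$$

*Identification.* Let $0<p<1$. The characteristic function of $y$ given $x$ is

$$\xi\mapsto e^{i\xi x'\beta-\sigma_v^2\xi^2/2}\{p+(1-p)Ee^{-i\xi u}\}.$$

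The factor in braces tends to $p$ as $\xi\to\infty$. Hence the conditional law determines $\sigma_v$, $p$ and $x'\beta$, and then its mean determines $\sigma_u$.

## 3. Estimation

Fix a compact convex set $\Theta\subset\mathbb R^d\times(0,\infty)^2$ with $\theta$ in its interior, and $c>0$ with $c<\pi(z)<1-c$ for all $z$. Let

$$T=\{t=(a,\vartheta',b)':\ \vartheta\in\Theta,\ a\pm b\in[c,1-c]\}.$$

With $K_h(\cdot)=K(\cdot/h)/h$, the local log-likelihood is

$$G_z(t)=\frac1n\sum_{j=1}^nK_h(z_j-z)\,\ell\Big(a+b\,\frac{z_j-z}h,\ \vartheta,x_j,y_j\Big).$$

**Step 1:** Maximize $G_z$ over $T$, and let $\tilde\pi(z)$ be the resulting $a$.

**Step 2:** Let $\hat\theta$ maximize $G(\vartheta)=n^{-1}\sum_i\ell(\tilde\pi(z_i),\vartheta,x_i,y_i)$ over $\Theta$.

**Step 3:** Maximize $G_z(a,\hat\theta,b)$ subject to $a\pm b\in[c,1-c]$, and let $\hat\pi(z)$ be the resulting $a$.

Any measurable choice of maximizers is allowed.

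**Remark:** Some restriction on $\Theta$ is necessary, as in Kiefer and Wolfowitz (1956). If the frontier has an intercept, choose $\beta$ so that the largest residual is zero, and let $\sigma_v\to0$ with $\sigma_u$ fixed. The likelihood then tends to infinity. TT also suggest repeating Steps 2 and 3 in practice. Their proofs concern the single pass above, and so do ours.

## 4. Asymptotic Properties

Let $\gamma(z)=(\pi(z),\theta')'$. Write $q=(q_\pi,q_\theta')'$ for the gradient of $\ell$ at $\gamma(z)$, and $q_{\gamma\gamma}$ for its Hessian there. Let $I(z)=-E(q_{\gamma\gamma}\mid z)$, with blocks $I_{\pi\pi}$, $I_{\theta\pi}$ and $I_{\theta\theta}$. Put $\mu_2=\int u^2K(u)\,du$ and $\kappa_0=\int K^2$.

**Assumption 1:** The $W_i=(x_i,y_i,z_i)$ are i.i.d. The covariate has a continuous positive density $f$ on a compact interval $\mathcal Z$, and the law of $x$ given $z$ is weakly continuous in $z$.

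**Assumption 2:** $\pi$ is twice continuously differentiable on $\mathcal Z$, and $0<\pi<1$.

**Assumption 3:** $I(z)$ is positive definite for every $z\in\mathcal Z$.

**Assumption 4:** $K$ is a continuous symmetric density with bounded support, scaled to lie in $[-1,1]$.

**Assumption 5:** $\sup_zE(|x|^6\mid z)<\infty$.

Assumptions 2–4 are those of TT, who impose $\pi<1$ in their Section 2. Assumption 1 replaces their smooth joint density. Their fifth assumption asks for $2r$ moments of $z$, which is automatic because $z$ is bounded. We place the moments on $x$ and take $r=3$. At the bandwidth $h\asymp n^{-1/3}$ that they recommend, their rate condition already requires $r>3$.

**Theorem 1:** *Under Assumptions 1–5, if $nh^4\to0$ and $nh^2\to\infty$, the estimator of Step 2 satisfies*

$$\sqrt n(\hat\theta-\theta)\xrightarrow{D}N(0,A^{-1}\Sigma A^{-1}).$$

*Here $A=E\,I_{\theta\theta}(z)$, $\Sigma=\operatorname{Var}\{q_\theta-I_{\theta\pi}(z)\,d\}$, and $d$ is the first element of $I(z)^{-1}q$.*

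**Theorem 2:** *Under Assumptions 1–5, let $z$ be interior to $\mathcal Z$. Suppose that Step 3 uses a bandwidth with $h\to0$ and $nh\to\infty$, and an estimate $\hat\theta\in\Theta$ with $\hat\theta-\theta=O_p(n^{-1/2})$. Then*

$$\sqrt{nh}\,\{\hat\pi(z)-\pi(z)-\tfrac12\mu_2h^2\pi''(z)+o_p(h^2)\}\xrightarrow{D}N\Big(0,\frac{\kappa_0}{f(z)I_{\pi\pi}(z)}\Big).$$

The hypothesis on $\hat\theta$ is also used in TT's proof. Theorem 1 supplies it when Step 1 has its own undersmoothed bandwidth.

TT write the bias as $\frac12\mu_2h^2I_{\pi\pi}^{-1}(z)\psi''(z\mid z)$, where $\psi(s\mid z)$ is the mean of $q_\pi(\gamma(z),x,y)$ when the covariate equals $s$. The two expressions agree. Indeed, the density is linear in $p$, so $\psi(s\mid z)=\{\pi(s)-\pi(z)\}I_{\pi\pi}(z)$.

**Proposition 1:** *There are a model and a kernel satisfying Assumptions 1–5, and also those of TT, for which the conclusion of Theorem 1 fails with $h=n^{-1/2}$.*

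This bandwidth satisfies $nh^4\to0$ and $nh^2\log(1/h)\to\infty$.

## 5. Concluding Remarks

Under Assumptions 1–5 and with compact parameter sets, TT's limit laws follow from Taylor's formula, variance bounds and the central limit theorem. The logarithm in their bandwidth condition came from uniform convergence and is not needed. We do not claim that six moments is the minimum, and we have not studied the fully iterated estimator.

## References

- Cattaneo, M.D., & Jansson, M. (2018). Kernel-based semiparametric estimators: Small bandwidth asymptotics and bootstrap consistency. *Econometrica*, 86, 955–995.
- Choi, J., & Yang, X. (2019). Bias correction and robust inference in semiparametric models. arXiv:1908.00414.
- Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press.
- Fan, J., & Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman and Hall.
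- Fan, J., & Huang, T. (2005). Profile likelihood inferences on semiparametric varying-coefficient partially linear models. *Bernoulli*, 11, 1031–1057.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 293–325.
- Huang, M., & Yao, W. (2012). Mixture of regression models with varying mixing proportions: A semiparametric approach. *Journal of the American Statistical Association*, 107, 711–724.
- Kiefer, J., & Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27, 887–906.
- Kuchibhotla, A.K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
- Kumbhakar, S.C., Parmeter, C.F., & Tsionas, E.G. (2013). A zero inefficiency stochastic frontier model. *Journal of Econometrics*, 172, 66–76.
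- Li, R., & Liang, H. (2008). Variable selection in semiparametric regression modeling. *Annals of Statistics*, 36, 261–286.
- Mack, Y.P., & Silverman, B.W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61, 405–415.
- Powell, J.L., Stock, J.H., & Stoker, T.M. (1989). Semiparametric estimation of index coefficients. *Econometrica*, 57, 1403–1430.
- Rho, S., & Schmidt, P. (2015). Are all firms inefficient? *Journal of Productivity Analysis*, 43, 327–349.
- Tran, K.C., & Tsionas, M.G. (2016). Zero-inefficiency stochastic frontier models with varying mixing proportion: A semiparametric approach. *European Journal of Operational Research*, 249, 1113–1123.
- Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20, 595–601.
- Xiang, S., & Yao, W. (2017). Semiparametric mixtures of regressions with single-index for model based clustering. arXiv:1708.04142.

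## Appendix A: Proofs of the Theorems

Throughout, $h$ is small, and constants $C$ do not depend on $n$, $h$, $z$ or the sample. We write $|\cdot|$ for the Euclidean or operator norm and $e_1$ for the first unit vector. For a $C^3$ function $G$ on a set $T$, let $\|G\|$ be the largest norm on $T$ of its derivatives of orders one to three.

**Lemma 1:** *Let $T$ be a compact convex subset of a Euclidean space, and let $L\ge1$. There are a finite set $N\subset T$ and a constant $C$, depending only on $T$ and $L$, with the following property. Suppose that $T$ contains the ball of radius $1/L$ about $t^*$, and that $\bar G$ is a $C^3$ function with*

$$\|\bar G\|\le L,\qquad \bar G(t)\le\bar G(t^*)-|t-t^*|^2/L\quad(t\in T).$$

*For any $C^3$ function $G$, put $H=-\nabla^2\bar G(t^*)$, $S=\nabla G(t^*)$ and*

$$\Delta=\max_N|G-\bar G|+|S|+|\nabla^2G(t^*)+H|+(\|G\|-L)_+.$$

*Then every maximizer $\hat t$ of $G$ on $T$ satisfies*

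$$|\hat t-t^*|\le C\Delta,\qquad|\hat t-t^*-H^{-1}S|\le C\Delta^2.$$

**Proof:** The eigenvalues of $H$ are at least $2/L$. Choose $\delta>0$ with $\delta+L^2\sqrt{8\delta}\le1/L$, let $N$ be a $\delta$-net of $T$, and put $v=\hat t-t^*$.

If $\Delta>\delta$, both bounds hold because $|v|\le\operatorname{diam}T$ and $|H^{-1}S|\le L\Delta$.

If $\Delta\le\delta$, then $G-\bar G$ is $(2L+1)$-Lipschitz, so $|G-\bar G|\le4L\delta$ on $T$. Since $G(\hat t)\ge G(t^*)$, we get $|v|^2\le8L^2\delta$. Thus $\hat t$ is interior, and Taylor's formula for $\nabla G(\hat t)=0$ gives

$$|Hv-S|\le(\Delta+L|v|)\,|v|\le|v|/L.$$

Hence $|v|\le L|S|\le L\Delta$. Substituting this in the middle expression gives the second bound. $\square$

Next we record two facts about the model. Let $\Gamma=[c/2,1-c/2]\times\Theta$ and $m(\gamma,s)=E\{\ell(\gamma,x,y)\mid z=s\}$.

**Lemma 2:** *Under Assumptions 1–3 and 5:*

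*(a) On $\Gamma$, $\ell$ and its derivatives up to order three are bounded by $M=C(1+|x|+|y|)^3\ge1$, and $E(M^2\mid z)\le C$.*

*(b) $I(\cdot)$ is continuous, $E(q\mid z)=0$, and $m(\gamma,s)\le m(\gamma(s),s)-|\gamma-\gamma(s)|^2/C$ on $\Gamma\times\mathcal Z$.*

**Proof:** (a) Put $\tau=\lambda\varepsilon/\sigma$ and $e^\alpha=2\phi(0)(1-p)\sigma_v/(p\sigma)$. Then

$$\ell=\log\Big\{\frac p{\sigma_v}\phi\Big(\frac\varepsilon{\sigma_v}\Big)\Big\}+F(\alpha,\tau),\qquad F=\log\Big(1+\int_0^\infty e^{\alpha-\tau w-w^2/2}dw\Big).$$

The derivatives of $F$ are the joint cumulants of $(1\{w>0\},-w)$ under the law proportional to a unit atom at $0$ plus $e^{\alpha-\tau w-w^2/2}dw$ on $(0,\infty)$.

For bounded $\alpha$, the moments of $w-\max(-\tau,0)$ under this law are bounded uniformly in $\tau$. This is clear for $\tau\ge0$. For $\tau<0$, the atom has probability $O(e^{-\tau^2/2})$, and the rest is $N(-\tau,1)$ conditioned on an event of probability at least $1/2$.

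So $\nabla F=O(1+|\tau|)$, and the second and third derivatives of $F$ are bounded. Since $\tau$ and its derivatives in $\gamma$ are $O(1+|x|+|y|)$, the chain rule gives the envelope. Assumption 5 gives the moment bound.

(b) By (a) and Assumption 1, $m$ and its Hessian in $\gamma$ are jointly continuous, and its third derivatives are bounded. By Jensen's inequality, $\gamma(s)$ maximizes $m(\cdot,s)$, so $E(q\mid z)=0$.

By Section 2, any other maximizer has the same $p,\sigma_u,\sigma_v$, and the same $x'\beta$ almost surely given $z=s$. It then has the same $\beta$, since otherwise $I(s)$ would be singular. The quadratic bound follows from Taylor's formula and Assumption 3 when $|\gamma-\gamma(s)|$ is small, and from compactness elsewhere. $\square$

**Proof of Theorem 1:** A subscript $i$ denotes evaluation at $W_i$. Write $J=q_{\theta\pi}$ for the mixed second derivative at $\gamma(z)$, and $\bar M=n^{-1}\sum_iM_i$.

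*The local fit.* Fix $z\in\mathcal Z$. Let $U(u)=(\mathrm{Id},ue_1)$, so that $U(u)t=(a+bu,\vartheta')'$, and abbreviate $U_s=U((s-z)/h)$. Put $t^*=(\pi(z),\theta',h\pi'(z))'$. Then

$$U_st^*=\gamma(s)+O(h^2)\qquad\text{for }|s-z|\le h.\tag{A.1}$$

We compare $G_z$ with

$$\bar G_z(t)=\int_{\mathcal Z}K_h(s-z)\,m\big(\gamma(s)+U_s(t-t^*),s\big)f(s)\,ds.$$

The values of $(s-z)/h$ cover $[0,1]$ or $[-1,0]$. On either interval, $\int K(u)|U(u)v|^2du\ge|v|^2/C$. By Lemma 2, $\bar G_z$ therefore meets the hypotheses of Lemma 1 with one $L$ for all $z$, and

$$H(z)=\int_{\mathcal Z}K_h(s-z)\,U_s'I(s)U_s\,f(s)\,ds.$$

We now bound $\Delta$. By (A.1), $EG_z$ and $\bar G_z$ differ by $O(h^2)$, as do their first two derivatives. Also $\|G_z\|\le C\Lambda_z$, where $\Lambda_z=n^{-1}\sum_jK_h(z_j-z)M_j$. Since $E\Lambda_z$ is bounded, we may take $L\ge C\sup_zE\Lambda_z$. Then $\Delta\le CD_z$, where

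$$D_z=h^2+\sum_\nu\Big|\frac1n\sum_{j=1}^n\{\xi_\nu(z,W_j)-E\xi_\nu(z,W_j)\}\Big|.$$

Here $\nu$ indexes a fixed finite list of averages: the values of $G_z$ on $N$, its first two derivatives at $t^*$, and $\Lambda_z$. Each summand obeys $|\xi_\nu(z,W_j)|\le CK_h(z_j-z)M_j$, so its variance is at most $C/h$. Hence

$$ED_z^2\le C\{h^4+(nh)^{-1}\}.\tag{A.2}$$

By (A.1) again,

$$\nabla G_z(t^*)=\frac1n\sum_jK_h(z_j-z)U_{z_j}'q_j+O(h^2\Lambda_z),\qquad\Lambda_z\le C+D_z.$$

Define the nonrandom row vector $w(z,s)=K_h(s-z)\,e_1'H(z)^{-1}U_s'$, and note that $|w(z,s)|\le CK_h(s-z)$. Lemma 1 gives, for every $z$ and every sample,

$$|\tilde\pi(z)-\pi(z)|\le CD_z,\qquad\Big|\tilde\pi(z)-\pi(z)-\frac1n\sum_jw(z,z_j)q_j\Big|\le C(h^2+D_z^2).\tag{A.3}$$

At $z=z_i$, the terms with $j=i$ contribute at most $CM_i/(nh)$ to $D_{z_i}$. The remaining terms satisfy (A.2) conditionally on $W_i$. Therefore

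$$Q_n:=\frac1n\sum_iM_i(h^2+D_{z_i}^2)\le R_n+\frac C{n^3h^2}\sum_iM_i^3,\qquad ER_n\le C\Big(h^2+\frac1{nh}\Big),\tag{A.4}$$

for some $R_n\ge0$. Since $\sum_iM_i^3\le(\sum_iM_i^2)^{3/2}=O_p(n^{3/2})$, the bandwidth conditions give $Q_n=o_p(n^{-1/2})$.

*The global fit.* Apply Lemma 1 on $\Theta$ to the criterion $G$ of Step 2, with $\bar G(\vartheta)=E\,m(\pi(z),\vartheta,z)$ and $t^*=\theta$. The hypotheses hold by Lemma 2, and $H=A$.

Replacing each $\tilde\pi(z_i)$ by $\pi(z_i)$ turns $G$ into an i.i.d. average with mean $\bar G$. It changes $G$ and its first two derivatives by at most $Cn^{-1}\sum_iM_iD_{z_i}$. Moreover $\|G\|\le C\bar M$, and we may take $L\ge C\,EM$. By the Cauchy–Schwarz inequality,

$$\Delta^2\le C\bar MQ_n+O_p(1/n).$$

Expanding $S=\nabla G(\theta)$ to first order in $\tilde\pi(z_i)-\pi(z_i)$ and using (A.3), we obtain

$$A(\hat\theta-\theta)=\frac1n\sum_iq_{\theta,i}+\frac1{n^2}\sum_{i,j}g_{ij}+\mathcal E_n,\qquad g_{ij}=J_i\,w(z_i,z_j)\,q_j,$$

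where

$$|\mathcal E_n|\le C\bar MQ_n+O_p(1/n).\tag{A.5}$$

*The double sum.* For $i\ne j$, we have $E(g_{ij}\mid W_i)=0$ and $E(g_{ij}\mid W_j)=-P(z_j)q_j$, where

$$P(s)=\int_{\mathcal Z}I_{\theta\pi}(z)\,w(z,s)f(z)\,dz.$$

The variables $g_{ij}+P(z_j)q_j$ thus have mean zero given either argument. Two of them are uncorrelated unless they involve the same pair of indices, and each has second moment at most $C/h$. Hence

$$\frac1{n^2}\sum_{i\ne j}\{g_{ij}+P(z_j)q_j\}=O_p(n^{-1}h^{-1/2})=o_p(n^{-1/2}).$$

Let $s$ be interior to $\mathcal Z$ and $|u|\le1$. By continuity and the symmetry of $K$,

$$H(s-hu)\to f(s)\operatorname{diag}\{I(s),\mu_2I_{\pi\pi}(s)\},\qquad h\,w(s-hu,s)\to\frac{K(u)}{f(s)}\,e_1'I(s)^{-1}.\tag{A.6}$$

So $P(s)\to I_{\theta\pi}(s)e_1'I(s)^{-1}$ boundedly. The centered variable $P(z_j)q_j-I_{\theta\pi}(z_j)d_j$ therefore has variance tending to zero, and

$$A(\hat\theta-\theta)=\frac1n\sum_i\{q_{\theta,i}-I_{\theta\pi}(z_i)d_i\}+\frac1{n^2}\sum_ig_{ii}+\mathcal E_n+o_p(n^{-1/2}).\tag{A.7}$$

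Since $E|g_{ii}|\le C/h$, the second term is $O_p(1/(nh))=o_p(n^{-1/2})$. The third is $o_p(n^{-1/2})$ by (A.5). The central limit theorem, applied to the first term, completes the proof. $\square$

**Proof of Theorem 2:** Apply Lemma 1 in the variables $(a,b)$ to $G_z(a,\hat\theta,b)$ and $\bar G_z(a,\theta,b)$. Replacing $\hat\theta$ by $\theta$ changes the criterion and its first two derivatives by at most $C\Lambda_z|\hat\theta-\theta|=O_p(n^{-1/2})$. As in (A.2), it follows that

$$\Delta^2=O_p\{h^4+(nh)^{-1}\}.$$

By (A.6), $H\to f(z)I_{\pi\pi}(z)\operatorname{diag}(1,\mu_2)$.

Put $u_j=(z_j-z)/h$ and

$$r_j=\pi(z_j)-\pi(z)-hu_j\pi'(z)=\tfrac12h^2u_j^2\pi''(z)+o(h^2).$$

Since $q_{\pi\pi}=-q_\pi^2$, Taylor's formula gives

$$S=\frac1n\sum_jK_h(z_j-z)\binom1{u_j}\big(q_{\pi,j}+r_jq_{\pi,j}^2\big)+O_p(h^4+n^{-1/2}).$$

By Chebyshev's inequality, the terms containing $r_j$ sum to $\frac12h^2\pi''(z)f(z)I_{\pi\pi}(z)(\mu_2,0)'+o_p(h^2)$.

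The remaining sum is centered and is $O_p((nh)^{-1/2})$. Because $|q_\pi|\le1/c$, Lindeberg's theorem shows that $\sqrt{nh}$ times its first coordinate tends to $N(0,\kappa_0f(z)I_{\pi\pi}(z))$. The result follows from $\hat\pi(z)-\pi(z)=e_1'H^{-1}S+O(\Delta^2)$. $\square$

## Appendix B: Proof of Proposition 1

Let $x$ and $z$ be independent and uniform on $[-1,1]$ and $[0,1]$. Take $\sigma_v=1$, $\sigma_u=s$, $\pi\equiv1-\delta$ and $h=n^{-1/2}$. We show first that $\kappa=E(Jd)\ne0$ makes the theorem fail for some kernel, and then that $\kappa\ne0$ for suitable $s$ and $\delta$.

*The kernel.* With $K_1(u)=(1-|u|)_+$ and $\eta\ge2$, let

$$K(u)=(1-1/\eta)K_1(u)+\eta K_1(\eta^2u).$$

This is a density with $K\ge K_1/2$, $\int K^2\le3$ and $K(0)\ge\eta$.

The derivations of (A.4), (A.5) and (A.7) used only $h\to0$ and $nh\to\infty$. The constants in (A.5) and in the bound on $ER_n$ depend on $K$ only through the bounds $K\ge K_1/2$ and $\int K^2\le3$. They are therefore independent of $\eta$. The other term in (A.4) is $O_p(1/n)$, because here $EM^3<\infty$.

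By (A.6), $n^{-3/2}\sum_ig_{ii}\to K(0)\kappa$ in probability. Thus (A.7) gives

$$\sqrt nA(\hat\theta-\theta)=K(0)\kappa+Y_n,\qquad\limsup_n\Pr(|Y_n|>y)\le C/y\quad(y>0),$$

with $C$ independent of $\eta$. If $\kappa\ne0$ and $\eta$ is large, the left side cannot converge to $N(0,\Sigma)$, a law that does not depend on $K$.

*The constant $\kappa$.* Reparametrizing $\theta$ multiplies $\kappa$ by an invertible matrix, so we may use $(\beta,\sigma_v^2,s)$. Let $V\sim|N(0,1)|$, let $a_j=E(-V)^j\ne0$, and let $H_j$ be the monic Hermite polynomials. The density of $\varepsilon$ is $\phi\cdot(1+\delta\rho)$, where

$$\rho(\varepsilon)=Ee^{-sV\varepsilon-s^2V^2/2}-1=\sum_{j\ge1}\frac{a_js^j}{j!}H_j(\varepsilon).$$

Every derivative of $\rho$ is bounded by a polynomial in $\varepsilon$ times $e^{s^2\varepsilon^2/2}$. For small $s$, this justifies Taylor expansions in $L^4(\phi)$ and, since $1+\delta\rho\ge1-\delta$, the limits in $\delta$ below.

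Write $\dot\rho=\partial\rho/\partial s$. The scores for $\pi$ and $s$ are $-\rho/(1+\delta\rho)$ and $\delta\dot\rho/(1+\delta\rho)$. The score for $\sigma_v^2$ tends to $H_2/2$ as $\delta\to0$. The score for $\beta$ is nonzero, and it is orthogonal to these three because $Ex=0$.

Let $e$ be the residual of $\rho/(1+\delta\rho)$ after projection on the scores for $s$ and $\sigma_v^2$. Since $I=Eqq'$, we have $d=-e/Ee^2$. The $s$-coordinate of $J$ is $-\dot\rho/(1+\delta\rho)^2$. Using the orthogonality of $e$ to the score for $s$,

$$\kappa_s\,Ee^2=E\frac{e\dot\rho}{(1+\delta\rho)^2}=-\delta\,E\frac{e\rho\dot\rho}{(1+\delta\rho)^2}.$$

As $\delta\to0$, the last expectation tends to the inner product $\langle e_0,\rho\dot\rho\rangle$ in $L^2(\phi)$. Here $e_0$ is the residual of $\rho$ after projection on $\dot\rho$ and $H_2$.

Now let $s\to0$. We have $\dot\rho\to a_1H_1$ and

$$\rho-s\dot\rho+\tfrac12a_2s^2H_2=-\tfrac13a_3s^3H_3+O(s^4),$$

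so $e_0/s^3\to-a_3H_3/3$. Also

$$\rho\dot\rho=a_1^2s(H_2+1)+\tfrac32a_1a_2s^2H_1H_2+O(s^3).$$

The residual $e_0$ is orthogonal to $1$ and $H_2$, and $\langle H_3,H_1H_2\rangle=6$. Hence

$$\langle e_0,\rho\dot\rho\rangle/s^5\to-3a_1a_2a_3\ne0.$$

Fix a small $s$, and then a small $\delta$. The four scores are linearly independent, so Assumption 3 holds, and $\kappa\ne0$. The other assumptions, ours and TT's, are immediate. $\square$
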